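# Minimax Regret in Stochastic Aggregative Games with Shared Long-Term Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies no-regret learning in stochastic aggregative games in which $N$ players share $m$ convex long-term constraints. Each player competes with the best fixed action that satisfies the same long-term constraints, given what the others actually played. No monotonicity is assumed. For stationary games, the minimax regret is shown to be $T^{1-\Theta(1/k)}$, where $k=\min\{N,m\}$. An algorithm with zero long-term violation and high probability regret $\tilde{\mathcal O}(T^{1-1/(k+6)})$ is constructed. Conversely, every algorithm suffers regret or violation $\Omega(T^{1-6/(k-2)})$, even with affine constraints, exact gradients and unlimited communication. The same construction shows that constrained coarse correlated equilibria are PPAD-hard to compute when all constraints are shared.

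## I. Introduction

Generators on a grid, users of a network and firms under an emission cap all pursue private objectives under common constraints. The standard solution concept for such games is the generalized Nash equilibrium (GNE) [1]. When costs are learned during play, algorithms are judged by each player's regret and by the long-term constraint violation.

For online games with coupled constraints, bandit feedback was treated in [2]. Du and Meng [3] considered stochastic aggregative games over unbalanced networks and stated high probability bounds close to $\mathcal O(T^{1/2})$ for regret and $\mathcal O(T^{3/4})$ for violation. In online optimization, both quantities can be made $\tilde{\mathcal O}(\sqrt T)$ [4], [5]. These results use comparators that are feasible in *every* round, although the algorithm only has to be feasible in the long run.

In a game this asymmetry is serious, because the players generate their own benchmark. Let $x_1,x_2\in[0,1]$, $x_1+x_2\le1$ and $f_i=-x_i$. If the players choose $(1,1)$ once and $(0,0)$ forever after, the only comparator allowed in [3] is $0$. Both regrets are negative and the violation is zero, yet almost all of the resource is wasted.

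The natural repair is to hold the comparator to the same long-term constraint as the algorithm. Against an adversary this benchmark is unattainable [6]. In self-play it defines the constrained coarse correlated equilibria (CCE) of [7], and three results are closest to this paper.

- For explicitly given finite games, [7] gives a polynomial-time approximation algorithm when the number of constraints is fixed.
- Bernasconi *et al.* [8] proved PPAD-hardness for player-specific constraints. Their reduction restricts one group of players and lets the other deviate freely, so it does not cover shared constraints.
- Expected variational inequalities [9] are tractable over a joint feasible set. With constant deviations, they bound a sum of gains against one jointly feasible profile, rather than each player's own gain.

This leaves open how fast players who share their constraints can all achieve no regret. The contributions are as follows.

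i) Sublinear regret is achievable in every stationary convex game with a Slater point. The exponent depends only on $k=\min\{N,m\}$ (Theorem 1).

ii) This dependence is necessary (Theorem 2). In particular, no exponent $c<1$ gives an $\mathcal O(T^c)$ guarantee for all $N$ and $m$, however the constant depends on them.

iii) Constrained CCE are PPAD-hard under shared affine constraints, even if each player can restore strict feasibility alone (Corollary 1).

Section II formulates the problem and Section III presents the results. Section IV shows by example why stationarity is needed, and Section V concludes.

*Notations:* $[N]=\{1,\dots,N\}$, $\Delta_N$ is the probability simplex, $\Pi_Q$ is the Euclidean projection onto $Q$, and $[\cdot]_+$ is the positive part. The vector $\mathbf 1$ has all entries equal to one, and $\mathbf e_j$ is a coordinate vector. Vector inequalities are componentwise. An $\varepsilon$-net of a set is a finite subset whose open $\ell_1$-balls of radius $\varepsilon$ cover the set.

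## II. PRELIMINARIES

### A. Graph Theory

As in [3], the players communicate over directed graphs whose union over any $U$ consecutive rounds is strongly connected. A forwarded message then reaches everyone within $NU$ rounds. Message sizes and computation are not restricted. The lower bound allows all information to be pooled instantly.

### B. Problem Formulation

Player $i$ chooses $x_i\in X_i\subset\mathbb R^{d_i}$ and has cost $f_i(x)=\mathbb E[F_i(x_i,\sigma(x),\xi_i)]$, where $\sigma(x)=\frac1N\sum_j\psi_j(x_j)$. The dimension of $\sigma$ is unrestricted, so general convex games are included. Write $X=\prod_iX_i$. The shared constraints are
$$g(x):=\sum_{i=1}^N g_i(x_i)\le\mathbf 0,\qquad g_i:X_i\to\mathbb R^m .$$
Player $i$ knows $X_i$ and $g_i$ but not $f_i$.

**Assumption 1.** For some $B\ge1$ and every $i$:

i) $X_i$ is nonempty, convex and compact, with diameter at most $B$. The cost $f_i$ is convex and differentiable in $x_i$.

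ii) Each component of $g_i$ is convex, $B$-Lipschitz and bounded in absolute value by $B$. Some $x^0\in X$ satisfies $g(x^0)\le-\mathbf 1/B$.

iii) After $x_t$ is played, player $i$ observes $q_{i,t}$ with $\|q_{i,t}\|\le B$. Its conditional mean, given $x_t$ and the past, is $\nabla_{x_i}f_i(x_t)$.

The regrets and the violation are
$$\mathcal R_i(T):=\sup\Big\{\sum_{t=1}^T\big[f_i(x_t)-f_i(y_i,x_{-i,t})\big]:\ y_i\in X_i,\ \sum_{t=1}^Tg(y_i,x_{-i,t})\le\mathbf 0\Big\},$$
$$\mathcal R_g(T):=\Big\|\Big[\sum_{t=1}^Tg(x_t)\Big]_+\Big\|,$$
with $\sup\emptyset=-\infty$. Put $\mathcal R(T):=\max\{\mathcal R_1(T),\dots,\mathcal R_N(T),\mathcal R_g(T)\}$.

**Definition 1** (cf. [7]). A finitely supported distribution on $X$ is a *constrained $\varepsilon$-CCE* if $\mathbb Eg(x)\le\varepsilon\mathbf 1$ and
$$\mathbb Ef_i(x)\le\mathbb Ef_i(y_i,x_{-i})+\varepsilon$$
for every $i$ and every $y_i\in X_i$ with $\mathbb Eg(y_i,x_{-i})\le\mathbf 0$.

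If $\mathcal R(T)\le\varepsilon T$, the empirical distribution of play is a constrained $\varepsilon$-CCE. A point mass is a constrained $0$-CCE exactly when it is a GNE.

### C. High Probability Bound

**Definition 2.** For given $N,m,B$, the *minimax regret* $\mathcal V(T)$ is the infimum of all $R$ for which some algorithm ensures $\mathcal R(T)\le R$ with probability at least $1/2$ in every game satisfying Assumption 1.

The upper bound below holds at every confidence level $1-\delta$.

## III. MAIN RESULTS

We begin with the algorithm. Rescale actions by $1/B$, and costs and constraints by $1/B^2$. All bounds in Assumption 1 then become $1$, except that $g(x^0)\le-\varsigma\mathbf 1$ with $\varsigma=B^{-3}$. Fix $\varepsilon\in(0,\varsigma/4]$ and set
$$h:=g+2\varepsilon\mathbf 1,\qquad\Lambda:=8N/\varsigma,\qquad\mathcal P:=\{\lambda\in\mathbb R^m_+:\|\lambda\|_1\le\Lambda\}.$$
In the upper bound, $\mathcal O(\cdot)$ hides constants that depend only on $N,m,B,U$.

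An *experiment* at $x$ plays $x$ for $n_0=\lceil8\varepsilon^{-2}\ln(2NT/\delta)\rceil$ rounds and stores the averaged gradients $\hat q_i$. It then repeats $x$ for $NU$ rounds while the data are forwarded. A *plan* $\pi$ is a probability distribution on completed experiments. Write $g_i(\pi)=\mathbb E_\pi g_i(x_i)$ and $g_{-i}(\pi)=\sum_{j\ne i}g_j(\pi)$, and define $g(\pi)$ and $h(\pi)$ likewise. Let
$$\ell_i(\pi,y_i):=\mathbb E_\pi\langle\hat q_i,x_i-y_i\rangle\in[-1,1].$$
A plan is *good* if $g(\pi)\le-\varepsilon\mathbf 1$ and, for every $i$ and $y_i\in X_i$,
$$g_i(y_i)+g_{-i}(\pi)<\varepsilon\mathbf 1\ \Longrightarrow\ \ell_i(\pi,y_i)\le2N\Lambda\varepsilon. \tag{1}$$

When $m$ is small, a good plan can be found by searching over prices $\lambda\in\mathcal P$. When $N$ is small, we search over weights $w\in\Delta_N$ on the players instead. The difficulty is that a mixture of two equilibria may leave slack in a constraint with a positive price. To prevent this, we select plans whose demand is nearly monotone in the price, even though the game need not be monotone. Define
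$$\mathcal L(\pi,y;w,\lambda):=\sum_{i=1}^Nw_i\ell_i(\pi,y_i)+\langle\lambda,g(\pi)-g(y)\rangle .$$
A list of records $(w^j,\lambda^j,\pi^j)$, with $(w^j,\lambda^j)\in\Delta_N\times\mathcal P$, is *consistent* if, for all $j,l$ and $y\in X$,
$$\mathcal L(\pi^j,y;w^j,\lambda^j)\le\varepsilon, \tag{2}$$
$$\langle\lambda^j-\lambda^l,\ g(\pi^j)-g(\pi^l)\rangle\le\varepsilon+\|w^j-w^l\|_1. \tag{3}$$

**Lemma 1.** Given a consistent list of $J\ge0$ records and any $(w,\lambda)\in\Delta_N\times\mathcal P$, one can find a plan $\pi$ such that appending $(w,\lambda,\pi)$ preserves consistency. This takes $\mathcal O(\varepsilon^{-2}\ln(J+2))$ experiments, whatever their outcomes.

*Proof.* See Appendix A.

---

**Algorithm 1: Search over Weights or Prices**

**Initialization:** Spend $NU$ rounds exchanging the sets $X_i$ and functions $g_i$. Choose $n=\mathcal O(\varepsilon^{-2})$ so that each online gradient method below has average regret at most $\varepsilon$ after $n$ steps.

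**Exploration if $N\le m$:** Maintain one consistent list, initially empty. For each $w'$ in an $\varepsilon$-net of $\Delta_N$ of size $\mathcal O(\varepsilon^{-(N-1)})$, run $n$ steps of online gradient ascent on $\mathcal P$. At the current price $\lambda$, append $(w',\lambda,\pi)$ by Lemma 1 and use the gain $\langle\,\cdot\,,h(\pi)\rangle$.

**Exploration if $m<N$:** For each $\lambda'$ in an $\varepsilon$-net of $\mathcal P$ of size $\mathcal O(\varepsilon^{-m})$, run $n$ experiments. Player $i$ chooses its actions by online gradient descent on the losses $\langle\hat q_i,\cdot\,\rangle+\langle\lambda',g_i(\cdot)\rangle$.

**Commitment:** Let $T_0$ be the number of rounds used so far. Select a good plan $\pi$. Play the profile of each experiment $a$ for $\lfloor(T-T_0)\pi(a)\rfloor$ rounds, and fill the remaining rounds arbitrarily.

---

**Lemma 2.** Exploration uses $\mathcal O(\varepsilon^{-(k+3)}\ln(1/\varepsilon))$ experiments, after which a good plan always exists.

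*Proof.* See Appendix B.

**Theorem 1.** Let Assumption 1 hold, $k=\min\{N,m\}$, $T\ge2$ and $\delta\in(0,1)$. Run Algorithm 1 with the accuracy specified in Appendix C, or play $x^0$ throughout if that accuracy exceeds $\varsigma/4$. Then $\mathcal R_g(T)=0$ and, with probability at least $1-\delta$,
$$\max_{i\in[N]}\mathcal R_i(T)\le\mathcal O\Big(T^{1-\frac1{k+6}}\big(\ln\tfrac T\delta\big)^{\frac2{k+6}}\Big).$$

*Proof.* See Appendix C.

**Remark 1.** Weighting the players goes back to Rosen [1], and balancing weights by a fixed-point argument goes back to Negishi [10]. Lemma 1 is inspired by Minty's extension theorem [11] and by the description of minimal convex majorants of the duality product in [12]. The branch $m<N$ is a routine discretization, comparable to the result for a fixed number of constraints in [7].

We now turn to the lower bound. Let $\Phi:\mathbb R^d\to[0,1]^d$ be $L$-Lipschitz in $\|\cdot\|_\infty$, with $L\ge1$, and let $\alpha\in(0,1)$. Call $z$ an *$\alpha$-fixed point* if $\|\Phi(z)-z\|_\infty\le\alpha$. For a small $\gamma>0$, set
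$$k=d+1,\quad\kappa=\gamma^2,\quad\eta=\gamma^3,\quad\rho=\gamma^{16}L^{-4},\quad\varepsilon=\gamma^{32}L^{-6}.$$

The game $\Gamma(\Phi)$ has players $0,\dots,d$. Player $i$ chooses an effort $u_i\in[0,2]$ and a net demand $v_i\in[-2,1]^d$. With $s(a):=\max\{0,a_1,\dots,a_d\}$, the players share the requirement
$$\sum_iu_i\ge1+\rho\kappa\,s\Big(\sum_iv_i\Big). \tag{4}$$
This consists of $k$ affine constraints, with $g_{i,0}=1/k-u_i$ and $g_{i,l}=1/k-u_i+\rho\kappa v_{i,l}$ for $l\in[d]$.

For $u\in\mathbb R^k$, put $z(u)=(4du_j-1)_{j\in[d]}$ and
$$e_j(u)=\Phi_j(z(u))-z_j(u)\quad(j\in[d]),\qquad e_0(u)=-\sum_{j\in[d]}e_j(u).$$
With $\beta=\alpha/(2k)$, define the following functions of $u$:
$$\omega_i=\frac{[e_i]_+}{\max\{\alpha,\sum_l[e_l]_+\}},\qquad r_i=\Pi_{[0,1]}\Big[-\frac{e_i}\beta\Big],\qquad c_i=\Pi_{[\eta,1]}\Big[2+\frac{e_i}\beta\Big].$$
At every $u$ they satisfy
$$\omega_i>0\ \Longrightarrow\ r_i=0,\qquad\qquad r_i<1\ \Longrightarrow\ c_i=1. \tag{5}$$

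Let $u^i$ be $u$ with its $i$-th entry replaced by $1-\sum_{j\ne i}u_j$, and let $Z^i=-\sum_{j\ne i}r_j(u^i)v_j$. Neither depends on the action of player $i$. The costs are
$$f_i=\tfrac12u_i^2+\rho\,\varphi_i(v_i),\qquad\varphi_i(y):=c_i(u^i)\|y\|^2-2\omega_i(u^i)\langle\Phi(Z^i),y\rangle .$$

**Lemma 3.** There is $\gamma=1/\mathrm{poly}(d,1/\alpha)$, independent of $L$ and $\Phi$, for which the following hold.

i) With exact gradient feedback, $\Gamma(\Phi)$ satisfies Assumption 1 with $B=3\sqrt k$. Each $f_i$ is a strictly convex quadratic in $x_i=(u_i,v_i)$, and $\nabla_{x_i}f_i$ is $2$-Lipschitz on $X$. Any one player can ensure $g\le-\frac12\mathbf 1$.

ii) If $(\bar u,\bar v)$ is the mean of a constrained $\varepsilon$-CCE, then $z(\bar u)$ or $\bar Z:=-\sum_jr_j(\bar u)\bar v_j$ is an $\alpha$-fixed point of $\Phi$.

*Proof.* See Appendix D.

**Remark 2.** As in [8], a constraint on expectations copies a mean into other players' actions. A shared constraint also blocks the players being copied, which creates spurious equilibria. In (4), those players can buy their way past it with effort. The copying then works only if some flexible player has effort to save, and the equilibrium conditions do not fix how effort is divided. The construction therefore encodes $\Phi$ twice. The division of effort assigns the roles through the $e_i$, and this assignment fails only at an approximate fixed point. Whenever it succeeds, the demands must produce one.

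**Theorem 2.** Let $k=\min\{N,m\}\ge3$ and $B\ge3\sqrt k$. There is a constant $C_k>0$ such that, for all $T\ge1$,
$$\mathcal V(T)\ge C_k\,T^{1-\frac6{k-2}} .$$
This holds even for affine constraints, exact Lipschitz gradients and centralized randomized algorithms.

*Proof.* See Appendix E.

**Corollary 1.** Computing a constrained $\varepsilon$-CCE of a convex game with $k$ players and $k$ shared affine constraints, whose costs are given by explicit formulas, is PPAD-hard for some $\varepsilon=1/\mathrm{poly}(k)$. This holds for games with the properties in Lemma 3-i).

*Proof.* See Appendix F.

**Remark 3.** Theorems 1 and 2 give $\mathcal V(T)=T^{1-\Theta(1/k)}$, in the sense that the exponent lies between $1-6/(k-2)$ and $1-1/(k+6)$. The constants do not match, and the lower bound exceeds $\sqrt T$ only for $k\ge15$. The exponent approaches one exactly when both $N$ and $m$ grow. In the hard games, the aggregate is the whole profile, of dimension $k^2$.

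## IV. Illustrative Example

If costs may vary arbitrarily, as in [3], two players and one fixed constraint already force $\mathbb E\mathcal R(T)\ge T/97$. The argument adapts the two-phase construction of [6].

Let $x_i\in[0,1]$, $x_1+x_2\le1$, and let $T$ be even. In the first half, $f_i=-x_i$. Denote the expected average actions in the two halves by $a_i$ and $b_i$, and their sums over the players by $a$ and $b$. The $a_i$ do not depend on the later costs. Suppose $\mathbb E\mathcal R(T)\le\theta T$ for every continuation. The deviation $y_i=1-\frac1T\sum_tx_{j,t}$, with $j\ne i$, is always feasible.

If both costs become $-2x_i$, these deviations give $4\theta\ge6+a-\frac72(a+b)$. Since $a+b\le2+2\theta$, it follows that $a\le1+11\theta$.

Now assume $a_1\le a_2$, by symmetry, and let the later costs instead be $f_1=0$ and $f_2=2x_2$. The deviation $y_2=0$ gives $b_2\le a_2/2+\theta$. The deviation of player 1 then gives
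$$2\theta\ge1-\tfrac12(a_2+b_2)-a_1\ge1-\tfrac78a-\tfrac\theta2 .$$
Hence $\theta\ge1/97$.

## V. CONCLUSION

When comparators obey the same long-term constraints as the players, the minimax regret of a stationary convex game is $T^{1-\Theta(1/\min\{N,m\})}$. Sharing the constraints makes the number of players an alternative to the number of constraints as the measure of difficulty, but it does not remove PPAD-hardness. The exact exponent remains open, as does the effect of fixing the dimension of the aggregate.

## APPENDIX

Two standard facts are used [13], [14]. Over $n$ steps, online projected subgradient methods have average regret $\mathcal O(n^{-1/2})$ for Lipschitz convex losses on a bounded convex set. Exponential weights on $J+1$ experts with bounded gains has average regret $\mathcal O(\sqrt{\ln(J+2)/n})$. Both bounds hold for every sequence, including adaptively chosen ones.

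### A. Proof of Lemma 1

Put $D_j=\|w-w^j\|_1$ and $g^j=g(\pi^j)$. Define
$$A_0(\pi,y)=\mathcal L(\pi,y;w,\lambda)-\varepsilon,\qquad A_j(\pi)=\langle\lambda-\lambda^j,g(\pi)-g^j\rangle-\varepsilon-D_j .$$
These functions are affine in $\pi$, and $A_0$ is concave and Lipschitz in $y$. We need a plan that makes them all nonpositive for every $y$.

Given $y\in X$ and a probability vector $p=(p_0,\dots,p_J)$, run an experiment at $y$. Let $\pi^0$ be the point mass on it, and put $\pi=\sum_{j=0}^Jp_j\pi^j$. We claim that
$$p_0A_0(\pi,y)+\sum_{j\ge1}p_jA_j(\pi)\le-\varepsilon/2. \tag{6}$$

In the sums below, $j,l\ge1$. Let $P=1-p_0$ and $\bar D=\sum_jp_jD_j$. Since $\mathcal L(\pi^0,y;w,\lambda)=0$ and $|\ell_i|\le1$, (2) gives
$$p_0\mathcal L(\pi,y;w,\lambda)\le p_0(P\varepsilon+\bar D)+p_0\sum_jp_j\langle\lambda-\lambda^j,g^j-g(y)\rangle . \tag{7}$$
Expanding $g(\pi)$ and symmetrizing in $j,l$ gives
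$$\sum_jp_j\langle\lambda-\lambda^j,g(\pi)-g^j\rangle=p_0\sum_jp_j\langle\lambda-\lambda^j,g(y)-g^j\rangle+\frac12\sum_{j,l}p_jp_l\langle\lambda^l-\lambda^j,g^l-g^j\rangle . \tag{8}$$
By (3) and $\|w^j-w^l\|_1\le D_j+D_l$, the last term is at most $P^2\varepsilon/2+P\bar D$. The terms containing $g(y)$ cancel when (7) and (8) are added. The left side of (6) is therefore at most
$$p_0(P\varepsilon+\bar D)+\tfrac12P^2\varepsilon+P\bar D-\varepsilon-\bar D=\big(P-\tfrac12P^2-1\big)\varepsilon\le-\varepsilon/2 .$$

Repeat this step, choosing $p$ by exponential weights with gains $(A_0(\pi,y),A_1(\pi),\dots,A_J(\pi))$ and $y$ by online gradient ascent with gains $A_0(\pi,\cdot)$. After $\mathcal O(\varepsilon^{-2}\ln(J+2))$ steps, both average regrets are at most $\varepsilon/4$. By (6), every expert has average gain at most $-\varepsilon/4$. The average $\bar\pi$ of the plans thus satisfies $A_j(\bar\pi)\le0$ for $j\ge1$, and $A_0(\bar\pi,y)\le0$ for all $y$. ∎

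### B. Proof of Lemma 2

If $N\le m$, there are $\mathcal O(\varepsilon^{-(N+1)})$ records, each costing $\mathcal O(\varepsilon^{-2}\ln(1/\varepsilon))$ experiments. Otherwise there are $\mathcal O(\varepsilon^{-(m+2)})$ experiments. This proves the count. Note that $h(x^0)\le-\frac\varsigma2\mathbf 1$.

*Case $N\le m$.* Given $w\in\Delta_N$, draw a net point $w'$ with probability proportional to $[\varepsilon-\|w-w'\|_1]_+$. Then draw one of its $n$ records uniformly, and call its index $I$. Put
$$\pi=\pi(w)=\mathbb E\pi^I,\qquad\lambda=\mathbb E\lambda^I,\qquad\nu=\|[h(\pi)]_+\|_\infty .$$
The map $w\mapsto\pi(w)$ is continuous. Since $\max_{\lambda'\in\mathcal P}\langle\lambda',h(\pi)\rangle=\Lambda\nu$, the regret bounds for the prices give
$$\mathbb E\langle\lambda^I,h(\pi^I)\rangle\ge\Lambda\nu-\varepsilon. \tag{9}$$
Averaging (3) over two independent copies of $I$ gives $2\mathbb E\langle\lambda^I,h(\pi^I)\rangle-2\langle\lambda,h(\pi)\rangle\le3\varepsilon$. Hence
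$$\langle\lambda,h(\pi)\rangle\ge\Lambda\nu-3\varepsilon. \tag{10}$$
Next, average (2), replace $w^I$ by $w$ at a cost of $\varepsilon$, and use (9). This yields
$$\sum_iw_i\ell_i(\pi,y_i)\le3\varepsilon+\langle\lambda,h(y)\rangle\qquad\text{for all }y\in X. \tag{11}$$
Taking $y=x^0$ shows that $\|\lambda\|_1\le4/\varsigma\le\Lambda/2$. Then (10) gives $\nu\le6\varepsilon/\Lambda\le\varepsilon$. Thus $g(\pi(w))\le-\varepsilon\mathbf 1$ for every $w$.

Let $W_i$ be the set of $w$ for which $\pi(w)$ satisfies (1) for player $i$. It is closed, because a failure of (1) is witnessed by strict inequalities. We claim that every $w$ lies in some $W_i$ with $w_i>0$.

Suppose not. Choose a witness $y_i$ for each $i$ with $w_i>0$, and put $y_i=\mathbb E_\pi x_i$ for the other players. Using Jensen's inequality for the latter, every player has $g_i(y_i)+g_{-i}(\pi)<\varepsilon\mathbf 1$. Summing over $i$ gives
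$$h(y)+(N-1)h(\pi)\le3N\varepsilon\mathbf 1 .$$
Now (10), (11) and $\Lambda\ge8$ imply
$$2N\Lambda\varepsilon<\sum_iw_i\ell_i(\pi,y_i)\le3\varepsilon+\tfrac32N\Lambda\varepsilon+3(N-1)\varepsilon\le2N\Lambda\varepsilon,$$
a contradiction.

By the Knaster–Kuratowski–Mazurkiewicz lemma, closed sets with this covering property have a common point $w$. The plan $\pi(w)$ is good.

*Case $m<N$.* The uniform plan $\pi^{\lambda'}$ on the experiments at $\lambda'$ satisfies
$$\ell_i(\pi^{\lambda'},y_i)+\langle\lambda',g_i(\pi^{\lambda'})-g_i(y_i)\rangle\le\varepsilon\qquad\text{for all }i,\ y_i .$$
For $\lambda\in\mathcal P$, let $\pi=\pi(\lambda)$ mix these plans with weights proportional to $[\varepsilon-\|\lambda-\lambda'\|_1]_+$. Then
$$\ell_i(\pi,y_i)+\langle\lambda,g_i(\pi)-g_i(y_i)\rangle\le3\varepsilon. \tag{12}$$
Brouwer's theorem gives a point $\lambda=\Pi_{\mathcal P}[\lambda+h(\pi(\lambda))]$. At this point $\langle\lambda,h(\pi)\rangle=\Lambda\nu\ge0$, where $\nu=\|[h(\pi)]_+\|_\infty$. Summing (12) over $i$ at $y=x^0$ gives $\|\lambda\|_1\le4N/\varsigma=\Lambda/2$. Hence $\nu=0$ and $g(\pi)\le-2\varepsilon\mathbf 1$.

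Under the premise of (1), $g_i(y_i)-g_i(\pi)\le3\varepsilon\mathbf 1-h(\pi)$. So (12) gives $\ell_i(\pi,y_i)\le3\varepsilon+\frac32\Lambda\varepsilon\le2N\Lambda\varepsilon$. ∎

### C. Proof of Theorem 1

Take $\varepsilon=C(T^{-1}\ln^2(T/\delta))^{1/(k+6)}$ with $C$ large. If $\varepsilon>\varsigma/4$, playing $x^0$ has zero violation and regret at most $T=\mathcal O(\varepsilon T)$. Otherwise Lemma 2 gives $T_0\le\varepsilon T/(8N)$.

At most $T_0$ rounds are left over after rounding. Hence every function $\phi$ bounded in absolute value by $N$ on the played profiles satisfies
$$\Big|\sum_{t=1}^T\phi(x_t)-T\,\mathbb E_\pi\phi(x)\Big|\le4NT_0\le\varepsilon T/2. \tag{13}$$
Applied to the components of $g$, this gives $\mathcal R_g(T)=0$. Applied to those of $g_{-i}$, it shows that every comparator in $\mathcal R_i(T)$ satisfies the premise of (1).

By Pinelis' inequality [15], a sum of $n_0$ Hilbert-space martingale differences of norm at most $2$ has norm exceeding $n_0\varepsilon$ with probability at most $2e^{-n_0\varepsilon^2/8}$. A union bound shows that, with probability at least $1-\delta$, every experiment has $\|\hat q_i-\nabla_{x_i}f_i(x)\|\le\varepsilon$ for all $i$.

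On this event, apply (13) to $\phi(x)=\langle\nabla_{x_i}f_i(x),x_i-y_i\rangle$. Convexity and (1) give $\mathcal R_i(T)\le(2N\Lambda+2)\varepsilon T$. ∎

### D. Proof of Lemma 3

In this proof, $\lesssim$ and $\mathcal O(\cdot)$ hide fixed polynomials in $d$ and $1/\alpha$ that do not depend on $\gamma$ or $L$. We take $1/\gamma$ to be a sufficiently large polynomial of this kind. The functions $\omega_i,r_i,c_i$ take values in $[0,1]$ and are $\mathcal O(L)$-Lipschitz. Also, $|\varphi_i|\le8d$ on $[-2,1]^d$.

For i), the gradient $(u_i,\rho\nabla\varphi_i(v_i))$ has norm at most $2+\mathcal O(\rho)$ and Lipschitz constant at most $1+\mathcal O(\rho L^2)$. The choice $u_i=2$ makes every component of $g$ at most $-1+k\rho\kappa$. The remaining claims are immediate.

For ii), expectations refer to the given equilibrium. Put $S=\sum_i\bar v_i$.

*Step 1: The efforts are nearly deterministic.* Let $a=\sum_i\bar u_i-1-\rho\kappa s(S)$, so that $a\ge-\varepsilon$. The deviation $([\bar u_i-a]_+,\bar v_i)$ lies in $X_i$ and is feasible. Therefore
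$$\operatorname{Var}(u_i)+\bar u_i^2-[\bar u_i-a]_+^2\le32d\rho+2\varepsilon .$$
Since $a\ge-\varepsilon$, this gives $\operatorname{Var}(u_i)\lesssim\rho$.

If $a>0$, some player has $\bar u_i\ge(1+a)/k$. For that player,
$$\bar u_i^2-[\bar u_i-a]_+^2\ge\bar u_i\min\{a,\bar u_i\}\ge a/k^2 .$$
Hence $|\sum_i\bar u_i-1|\lesssim\rho$. It follows that, for every $i$,
$$\bar u_i\le3/2,\qquad\mathbb E\|u^i-\bar u\|^2\lesssim\rho. \tag{14}$$

From now on, $e_i,\omega_i,r_i,c_i$ without arguments denote values at $\bar u$. Assume that $z(\bar u)$ is not an $\alpha$-fixed point. The $e_i$ sum to zero, so their positive parts and their negative parts each sum to more than $\alpha$. Thus $\sum_i\omega_i=1$, and some player $j$ has $e_j<-2\beta$. This player satisfies
$$c_j=\eta,\qquad\omega_j=0,\qquad\bar u_j\ge1/(4d). \tag{15}$$
To see the last inequality for $j\ge1$, note that $e_j<0$ forces $z_j(\bar u)>0$. For $j=0$, it forces $\sum_{l\ge1}z_l(\bar u)<d$. Then $\sum_{l\ge1}\bar u_l<1/2$, and so $\bar u_0\ge1/2-\varepsilon$.

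*Step 2: The targets are nearly deterministic.* Let $r_i>0$, so that $\omega_i=0$ by (5). The feasible deviation $(\bar u_i+\varepsilon,\bar v_i)$ gives
$$\mathbb E[\varphi_i(v_i)-\varphi_i(\bar v_i)]\le3\varepsilon/\rho .$$
The function $\varphi_i$ is $2\eta$-strongly convex. Moreover, $\nabla\varphi_i(\bar v_i)$ is within $\mathcal O(L\|u^i-\bar u\|)$ of the constant vector $2c_i\bar v_i$. Put $V_i=(\mathbb E\|v_i-\bar v_i\|^2)^{1/2}$. The Cauchy–Schwarz inequality and (14) yield
$$\eta V_i^2\le3\varepsilon/\rho+\mathcal O(L\sqrt\rho)\,V_i,\qquad\text{so}\qquad V_i\lesssim\gamma^5/L .$$
Consequently $Z:=-\sum_lr_lv_l$ satisfies $\mathbb E\|Z-\bar Z\|\lesssim\gamma^5/L$.

Now let $i$ be arbitrary, and put $\tau_i=\omega_i\Phi(\bar Z)\in[0,1]^d$. If $\omega_i>0$, then $r_i=0$ and hence $\|Z^i-Z\|\lesssim L\|u^i-\bar u\|$. Whether or not $\omega_i$ vanishes,
$$\mathbb E\|\omega_i(u^i)\Phi(Z^i)-\tau_i\|\lesssim L\sqrt\rho+L^2\sqrt\rho+\gamma^5\lesssim\gamma^5 .$$
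We also have $\mathbb E|c_i(u^i)-c_i|\lesssim\gamma^5$, and $c_i\tau_i=\tau_i$ by (5). Therefore
$$\mathbb E\sup_{y\in[-2,1]^d}\Big|\varphi_i(y)-c_i\|y-\tau_i\|^2+\|\tau_i\|^2\Big|\lesssim\gamma^5. \tag{16}$$

*Step 3: The demands balance.* Take $y\in[-2,1]^d$ and $\vartheta\in[-3,3]$ with
$$\vartheta\ge s(S-\bar v_i+y)-s(S).$$
Assume that $\vartheta\ge0$ or $i=j$. By (14) and (15), the deviation $(\bar u_i+\varepsilon+\rho\kappa\vartheta,\ y)$ lies in $X_i$ and is feasible. Its equilibrium inequality, together with (16) and Jensen's inequality, gives
$$c_i\|\bar v_i-\tau_i\|^2\le c_i\|y-\tau_i\|^2+\kappa\bar u_i\vartheta+\mathcal O(\gamma^5). \tag{17}$$
We apply (17) four times, recalling that $c_i\ge\gamma^3$.

(a) Take $\vartheta=0$ and let $y$ be the componentwise minimum of $\bar v_i$ and $\tau_i$. This gives $\bar v_i\le\tau_i+\mathcal O(\gamma)\mathbf 1$ for every $i$. Since $\tau_i\ge\mathbf 0$ and $\sum_i\tau_i\le\mathbf 1$, both $S$ and $S-\bar v_j$ are at most $2\cdot\mathbf 1$.

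(b) If $c_i=1$, take $y=\tau_i$ and $\vartheta=3$. This gives $\|\bar v_i-\tau_i\|\lesssim\gamma$.

(c) Suppose $S_l=-b<0$. Some player has $\bar v_{i,l}\le-b/k$. Take $y=\bar v_i+(b/k)\mathbf e_l$ and $\vartheta=0$. Since $y_l\le0\le\tau_{i,l}$, we obtain $c_i(b/k)^2\lesssim\gamma^5$, so $b\lesssim\gamma$.

(d) Take $i=j$, $y=-2\cdot\mathbf 1$ and $\vartheta=-s(S)$, which is allowed by (a). By (15), $\kappa s(S)/(4d)\le4d\eta+\mathcal O(\gamma^5)$, so $s(S)\lesssim\gamma$.

Parts (c) and (d) show that $\|S\|\lesssim\gamma$. Using (5) and (b),
$$\bar Z=\sum_i(1-r_i)\bar v_i-S=\sum_i(1-r_i)\tau_i+\mathcal O(\gamma)=\Phi(\bar Z)+\mathcal O(\gamma).$$
For our choice of $\gamma$, the error is at most $\alpha$. ∎

### E. Proof of Theorem 2

We may assume $N=m=k$, by adding players with a single action and $g_i=0$, or by repeating a constraint. Let $d=k-1\ge2$.

We use the following result of Chen and Teng [16, Theorem 2.2]. Consider maps $b:[n]^d\to\{\mathbf 0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ such that $p+b(p)\in[n]^d$ for all $p$, and $\|b(p)-b(p')\|_\infty\le1$ whenever $\|p-p'\|_\infty\le1$. Every such map has a zero. For some constant $c$ and all sufficiently large $n$, any randomized algorithm that finds one needs at least $(n/c^d)^{d-1}$ expected queries in the worst case.

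Place the grid on $Q=[1/3,2/3]^d$, and let $D$ be the multilinear interpolant of $b$. Put
$$\Phi(z)=\Pi_Q[z]+\tfrac13D(\Pi_Q[z]).$$
This map takes values in $[0,1]^d$, is Lipschitz with $L=dn$, and can be evaluated with $2^d$ queries.

By the boundary condition on $b$, no coordinate of $D(\Pi_Q[z])$ has sign opposite to that of $\Pi_Q[z]-z$. Hence
$$\|\Phi(z)-z\|_\infty\ge\tfrac13\|D(\Pi_Q[z])\|_\infty .$$
No two corners of a cell carry opposite unit vectors, so $\|D\|_1=1$ on every cell without a zero corner. For $\alpha=1/(4d)$, an $\alpha$-fixed point therefore projects into a cell with a zero corner.

Suppose an algorithm ensures $\mathcal R(T)\le\varepsilon T$ with probability at least $1/2$ in every such game $\Gamma(\Phi)$, where $\varepsilon=\gamma^{32}(dn)^{-6}$. The action sets and constraints do not depend on $b$, and each round can be simulated with $2k$ evaluations of $\Phi$. By Lemma 3, a successful run yields a zero of $b$, which can be verified. Repeating until success finds a zero with at most $K_dT$ expected queries, for some constant $K_d$.

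This contradicts [16] when $n=\lceil K'_dT^{1/(d-1)}\rceil$ and $K'_d$ is large. For this $n$, we conclude that
$$\mathcal V(T)\ge\gamma^{32}(dn)^{-6}T\ge C_kT^{1-6/(k-2)}.\qquad∎$$

### F. Proof of Corollary 1

For some constant $\varepsilon_*\in(0,1)$, finding an $\varepsilon_*$-Nash equilibrium of a polymatrix game with two actions per player, degree three and edge payoffs in $[0,1]$ is PPAD-hard [17].

Take such a game with $d$ players, and let $p\in[0,1]^d$ list the probabilities of the first action. Let $a_j(p)\in[-3,3]$ be the payoff advantage of that action for player $j$. Define
$$\Phi(z)=\Pi_{[0,1]^d}[p+a(p)],\qquad p=\Pi_{[0,1]^d}[z].$$
This map is $7$-Lipschitz in $\|\cdot\|_\infty$. If $z$ is an $\alpha$-fixed point, then so is $p$. At $p$, the best deviation of player $j$ gains
$$[a_j]_+(1-p_j)+[-a_j]_+p_j\le3\alpha .$$

Apply Lemma 3 with $L=7$ and a rational $\alpha\le\varepsilon_*/3$. The game $\Gamma(\Phi)$ has a description of polynomial size, and $\varepsilon=1/\mathrm{poly}(k)$. Both candidate fixed points are computable in polynomial time from an explicitly listed constrained $\varepsilon$-CCE. ∎
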